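\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Superexpressive networks with integer weights: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short self-contained proof is given of Beknazaryan's theorem on the approximation of H\"older continuous functions by networks of fixed architecture with integer weights. The effective Kronecker theorem behind it is obtained from the pigeonhole principle and from one observation: a certain rectangular lattice is similar to a sublattice of index two. No algebraic number theory, transference theorem or Fourier analysis is needed. The networks are unchanged, and the bound on their weights is smaller than the original one.
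\end{abstract}

\noindent\textbf{Introduction.}
Yarotsky \cite{Y} calls a family of activations superexpressive if, in each dimension $d$, a single architecture using them approximates every continuous function on $[0,1]^d$ to any accuracy. Adapting one of the constructions in \cite{Y}, Beknazaryan \cite{B} found such a family $\{\sigma,\lfloor\cdot\rfloor\}$ for which integer weights suffice. His main result (\cite{B}, Theorem 2) bounds the weights needed to approximate a H\"older continuous function. The difficulty lies in finding an integer $q$ of controlled size for which the fractional parts of $q2^{i/(N+1)}$, $i=1,\dots,N$, are close to $N$ prescribed values. In \cite{B} this is done by quoting an effective Kronecker theorem for algebraic numbers (\cite{V}, Theorem 3.11) and estimating a height in the field $\mathbb{Q}(2^{1/(N+1)})$. The standard proof of such a theorem, given for example in \cite{FM}, Section 3, has two parts. Integer linear forms in the given numbers are bounded from below by Liouville's inequality, and a transference theorem from the geometry of numbers then turns this bound into a density statement. Fourier analysis can also be used for the second part (see \cite{GM}).

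The proof below uses neither part, nor even the linear independence of the powers of $2^{1/(N+1)}$. Finding $q$ amounts to finding a point of a lattice near a given target. Deleting every second layer of this lattice leaves a slightly magnified copy of it, and it follows in a few lines that one short lattice vector is enough to bring the lattice near every target. The pigeonhole principle provides that vector. We obtain the theorem of \cite{B} in full, with $(N+1)^{N+1}(36K/\varepsilon)^N$ in place of the larger weight bound $(N+1)^{2N+3}(8K/\varepsilon)^N$. The argument exploits the particular numbers $2^{i/(N+1)}$, and it does not reprove the general theorem of \cite{V}.

Two related ideas are known in lattice theory. For lattices coming from ideals, one short vector controls the covering radius, because multiplying it by ring elements gives a full set of linearly independent short vectors (see \cite{LM}, \cite{PR}). Covering radii are also estimated in \cite{GMR} by comparing a lattice with a copy rescaled by an integer factor. The contribution of this note is to make such a comparison at index two, where no independence has to be checked, and to apply it to Kronecker's problem. The pigeonhole step is Dirichlet's, and the reduction from functions to their values on a grid is that of \cite{Y} and \cite{B}. The recent papers \cite{FLWW} and \cite{CWW} obtain explicit weight bounds from the Chinese remainder theorem and from digit extraction, respectively. They use other activations and rational weights, so they do not give the theorem considered here.

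\bigskip
\noindent\textbf{Kronecker's Theorem for roots of two.}
Fix $N\in\mathbb{N}=\{1,2,\dots\}$, put $\theta=2^{1/(N+1)}$, and write $\phi(x)=x-\lfloor x\rfloor$. We number the coordinates of $\mathbb{R}^{N+1}$ from $0$ to $N$ and work with the lattice
$$\Lambda=\mathbb{Z}\times\theta^{-1}\mathbb{Z}\times\dots\times\theta^{-N}\mathbb{Z}.$$

\begin{definition}
Given a norm $\|\cdot\|$ on $\mathbb{R}^{N+1}$, the covering radius of a nonempty set $A\subset\mathbb{R}^{N+1}$ is
$$\mu(A)=\sup_{\mathbf{y}\in\mathbb{R}^{N+1}}\ \inf_{\mathbf{a}\in A}\|\mathbf{a}-\mathbf{y}\|.$$
\end{definition}

Translating a set does not change its covering radius, and rounding each coordinate shows that $\mu(\Lambda)<\infty$. Since bounded subsets of $\Lambda$ are finite, $\Lambda$ has a shortest nonzero vector.

\begin{lemma}\label{lem}
Suppose that the norm is invariant under permutations of the coordinates, and let $\mathbf{u}$ be a shortest nonzero vector of $\Lambda$. Then $\mu(\Lambda)<(N+1)\|\mathbf{u}\|$.
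\end{lemma}

\begin{proof}
Double the spacing in the last coordinate of $\Lambda$. As $2\theta^{-N}=\theta$, the resulting subgroup of index two is
$$\Lambda'=\mathbb{Z}\times\theta^{-1}\mathbb{Z}\times\dots\times\theta^{-(N-1)}\mathbb{Z}\times\theta\mathbb{Z}.$$
This is $\theta\Lambda$ with the first coordinate moved to the end. Hence $\mu(\Lambda')=\theta\mu(\Lambda)$, and all nonzero vectors of $\Lambda'$ have norm at least $\theta\|\mathbf{u}\|$. In particular $\mathbf{u}\notin\Lambda'$, so $\Lambda=\Lambda'\cup(\Lambda'+\mathbf{u})$. Every point of $\Lambda$ is therefore within $\|\mathbf{u}\|/2$ of the set $\Lambda'+\mathbf{u}/2$, and the triangle inequality gives
$$\theta\mu(\Lambda)=\mu(\Lambda'+\mathbf{u}/2)\leq\mu(\Lambda)+\|\mathbf{u}\|/2.$$
The claim follows, because $1/(\theta-1)=1+\theta+\dots+\theta^N<2(N+1)$.
\end{proof}

We apply the lemma to a norm whose unit ball is a long thin tube around the diagonal.

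\begin{theorem}\label{kron}
Let $0<\delta\leq1$ and $b_1,\dots,b_N\in[0,1]$. Then some integer $q$ with $|q|\leq(N+1)^{N+1}(9/\delta)^N$ satisfies
$$|\phi(q\theta^i)-b_i|\leq\delta,\quad i=1,\dots,N.$$
\end{theorem}

\begin{proof}
Put $L=\lceil8(N+1)/\delta\rceil$ and use the permutation invariant norm
$$\|\mathbf{y}\|=\max\Big\{\frac{1}{L^N+1}\max_i|y_i|,\ \ \frac{L}{2}\max_{i,j}|y_i-y_j|\Big\}.$$
Divide $[0,1)^N$ into $L^N$ half-open cubes of side $1/L$. Two of the points $(\phi(k\theta),\dots,\phi(k\theta^N))$, $k=0,\dots,L^N$, lie in the same cube. Subtracting them, we get integers $p_0,\dots,p_N$ with $1\leq p_0\leq L^N$ and $|p_i-p_0\theta^i|<1/L$ for all $i$. The nonzero vector $(p_i\theta^{-i})_{i=0}^N\in\Lambda$ has all its coordinates within $1/L$ of $p_0$, so its norm is at most $1$. By Lemma \ref{lem}, $\mu(\Lambda)<N+1$.

To stay away from the jumps of $\phi$, replace $b_i$ by the nearest point $c_i$ of $[\delta/2,1-\delta/2]$, and put $c_0=0$. Choose a point $(z_i\theta^{-i})_{i=0}^N\in\Lambda$, $z_i\in\mathbb{Z}$, at distance less than $N+1$ from $(-c_i\theta^{-i})_{i=0}^N$, and let $q=z_0$. The difference $\mathbf{w}$ of these two points has coordinates $w_i=(z_i+c_i)\theta^{-i}$, and in particular $w_0=q$. From $\|\mathbf{w}\|<N+1$ we read off
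$$|q|<(N+1)(L^N+1),\qquad |q\theta^i-z_i-c_i|=\theta^i|w_0-w_i|<\frac{4(N+1)}{L}\leq\frac{\delta}{2}.$$
The first inequality gives the bound on $q$, since $L^N+1\leq(L+1)^N$ and $L+1\leq8(N+1)/\delta+2\leq9(N+1)/\delta$. For $i\geq1$, the second shows that $q\theta^i-z_i$ lies in $(0,1)$ and so equals $\phi(q\theta^i)$. This number is within $\delta/2$ of $c_i$, and hence within $\delta$ of $b_i$.
\end{proof}

\medskip
\noindent\textbf{The networks and the approximation theorem.}
We recall the setting of \cite{B}. Each positive integer is uniquely of the form $m(m-1)/2+i$ with integers $1\leq i\leq m$. The activation $\sigma$ is given by
$$\sigma\big(m(m-1)/2+i\big)=2^{i/(m+1)},$$
and by $\sigma=0$ on $\mathbb{R}\setminus\mathbb{N}$. For $d,K,M\in\mathbb{N}$ and $q\in\mathbb{Z}$, let $N=(M+1)^d$ and $k_M=N(N-1)/2$. For $\mathbf{x}\in[0,1]^d$ set
$$g_M(\mathbf{x})=1+\sum_{k=1}^d(M+1)^{k-1}\lfloor Mx_k\rfloor,\qquad Z^d_{K,M,q}(\mathbf{x})=2K\phi\big(q\sigma(k_M+g_M(\mathbf{x}))\big)-K.$$
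Writing $g=g_M(\mathbf{x})$ and $s=\sigma(k_M+g)$, we see that $Z^d_{K,M,q}$ is computed by the network
$$\mathbf{x}\mapsto(\lfloor Mx_k\rfloor)_{k=1}^d\mapsto g\mapsto(g,s)\mapsto(s,\lfloor qs\rfloor)\mapsto2Kqs-2K\lfloor qs\rfloor-K.$$
It has activations $\sigma$ and $\lfloor\cdot\rfloor$, integer weights and biases, and hidden layers of widths $d,1,2,2$. Let $\mathcal{Z}^d_{K,M}(Q)$ be the set of these networks with $|q|\leq Q$. For $\beta,F>0$, let $\mathcal{H}^\beta_d(F,K)$ be the set of functions $f:[0,1]^d\to\mathbb{R}$ with $\|f\|_\infty<K$ and $|f(\mathbf{x})-f(\mathbf{y})|\leq F|\mathbf{x}-\mathbf{y}|_\infty^\beta$ for all $\mathbf{x},\mathbf{y}$. The next statement contains Theorem 2 of \cite{B}.

\begin{theorem}\label{appr}
Let $f\in\mathcal{H}^\beta_d(F,K)$ and $\varepsilon>0$, and put $M=\lceil(2F/\varepsilon)^{1/\beta}\rceil$ and $N=(M+1)^d$. Then $\|Z^d_{K,M,q}-f\|_\infty\leq\varepsilon$ for some integer $q$ with
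$$|q|\leq(N+1)^{N+1}\Big(\frac{36K}{\varepsilon}\Big)^N.$$
In particular, this network belongs to $\mathcal{Z}^d_{K,M}(Q)$ for $Q=\big\lceil(N+1)^{2N+3}(8K/\varepsilon)^N\big\rceil$.
\end{theorem}

\begin{proof}
If $\varepsilon>4K$, take $q=0$; the network is then the constant $-K$, and the error is less than $2K$. Otherwise put $\delta=\varepsilon/(4K)\leq1$. By expansion in base $M+1$, the map $g_M$ is a bijection from the grid $\{0,1/M,\dots,1\}^d$ onto $\{1,\dots,N\}$. Let $\mathbf{y}_i$ be the grid point sent to $i$, and take the integer $q$ given by Theorem \ref{kron} for $b_i=(f(\mathbf{y}_i)+K)/(2K)$. It satisfies the displayed bound.

Let $\mathbf{x}\in[0,1]^d$ and $i=g_M(\mathbf{x})$. Then $\mathbf{y}_i=(\lfloor Mx_k\rfloor/M)_{k=1}^d$ and $\sigma(k_M+i)=\theta^i$, so
$$|Z^d_{K,M,q}(\mathbf{x})-f(\mathbf{x})|\leq2K|\phi(q\theta^i)-b_i|+|f(\mathbf{y}_i)-f(\mathbf{x})|\leq2K\delta+FM^{-\beta}\leq\varepsilon.$$
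Finally, $|q|\leq Q$ because $4.5^N\leq(N+1)^{N+2}$. This is clear for $N\geq4$, and for $N=1,2,3$ it reads $4.5\leq8$, $20.25\leq81$ and $91.125\leq1024$.
\end{proof}

The H\"older condition was used only to make $|f(\mathbf{y}_i)-f(\mathbf{x})|\leq\varepsilon/2$. For any continuous $f$ this holds once $M$ is large, so the same proof, with an integer $K>\|f\|_\infty$, shows that $\{\sigma,\lfloor\cdot\rfloor\}$ is superexpressive with integer weights.

\bigskip
\noindent\textbf{Application to regression.}
In \cite{B} a rate of convergence is deduced from the approximation theorem by means of an oracle inequality from \cite{SH}. For completeness we derive the same rate directly, by the standard exponential moment argument for a finite class (compare \cite{Ba}).

Let $(\mathbf{X}_j,Y_j)$, $j=1,\dots,n$, with $n\geq2$, be independent copies of $(\mathbf{X},f_0(\mathbf{X})+\xi)$. Here $f_0\in\mathcal{H}^\beta_d(F,K)$, the vector $\mathbf{X}$ takes values in $[0,1]^d$, and $\xi$ is standard normal and independent of $\mathbf{X}$. Take $\varepsilon=n^{-\beta/(2\beta+d)}$ and let $M,N,Q$ be as in Theorem \ref{appr}. For $Z\in\mathcal{Z}^d_{K,M}(Q)$ put
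$$r(Z)=\EX\big[(Z(\mathbf{X})-f_0(\mathbf{X}))^2\big],\qquad D(Z)=\sum_{j=1}^n\Big[(Y_j-f_0(\mathbf{X}_j))^2-(Y_j-Z(\mathbf{X}_j))^2\Big].$$
A least squares estimator $\hat Z_n$ maximizes $D$ over this class, and its prediction error is $R(\hat Z_n,f_0)=\EX r(\hat Z_n)$.

Fix $Z$, and let $h=Z(\mathbf{X})-f_0(\mathbf{X})$ and $t=1/(4K^2)$, so that $t\leq1/4$ and $th^2\leq1$. Each summand of $D(Z)$ is distributed as $2\xi h-h^2$. Integrating over $\xi$ first, and using $e^{-a}\leq1-a/2$ for $0\leq a\leq1$, we get
$$\EX e^{t(2\xi h-h^2)}=\EX e^{(2t^2-t)h^2}\leq\EX e^{-th^2/2}\leq1-t\,r(Z)/4\leq e^{-t\,r(Z)/4}.$$
Thus $\EX e^{t(D(Z)+nr(Z)/4)}\leq1$ for each of the $2Q+1$ networks. Summing over them gives $\EX e^{t(D(\hat Z_n)+nr(\hat Z_n)/4)}\leq2Q+1$, and by Jensen's inequality
$$\EX D(\hat Z_n)+\frac n4R(\hat Z_n,f_0)\leq4K^2\ln(2Q+1).$$
If $Z_0$ is the approximant of $f_0$ from Theorem \ref{appr}, then $\EX D(\hat Z_n)\geq\EX D(Z_0)=-nr(Z_0)\geq-n\varepsilon^2$. Moreover $N=O(n^{d/(2\beta+d)})$ and $\ln(2Q+1)=O(N\log_2n)$, with constants depending only on $\beta,d,F,K$. Therefore
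$$R(\hat Z_n,f_0)\leq4\varepsilon^2+\frac{16K^2\ln(2Q+1)}{n}\leq C(\beta,d,F,K)\,n^{\frac{-2\beta}{2\beta+d}}\log_2n,$$
which is the rate obtained in \cite{B}.

\end{document}
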